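\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\Po{\mathrm{Po}}
\def\Bi{\mathrm{Bi}}
\def\one{\mathbf{1}}
\def\dirac{\boldsymbol{\delta}}
\def\dd{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Prediction of Large Quote Jumps by L1 Data\\ in a Zero Intelligence Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero intelligence order book with unit volumes, constant intensities and an unbounded tick grid is considered over a session of fixed length, opened with a Poisson book of equilibrium depth. It is asked what share of the jumps of the ask by at least $d$ ticks upwards can be anticipated from L1 data, and the answer is found in the limit $d\to\infty$. The parameters enter it only through the ratio $\alpha$ of the market order intensity (averaged over the two sides) to the cancellation rate of an order. If $\alpha\le1$, any rule issuing a bounded number of alarms per large jump catches a vanishing share of them. If $\alpha>1$, a share $w=1-1/\alpha$ of the large jumps exactly undo the preceding move of the ask, and the best rule with $\ell$ alarms per large jump catches the share $w(1-e^{-\ell/w})$. Sharp tail asymptotics of the spread and of the jumps are also derived; the latter change their form at $\alpha=1$.
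\end{abstract}

\noindent Keywords: Limit Order Market, Zero Intelligence, Large Price Changes, Prediction, Time Reversal

\section{Introduction}

In a continuous double auction, a quote jumps far when its last order is removed and a long stretch of empty ticks lies behind it. According to \citet{Farmer04}, such gaps, rather than large orders, are the main cause of large price changes. The gaps are not displayed in L1 data, which consist of the best quotes and their volumes only.

Zero intelligence (ZI) models, such as those of \citet{Luckock03}, \citet{Smith03} or \citet{Cont10}, make it possible to say exactly what L1 data reveal about the rest of the book. The conditional distribution of the book given the L1 history was found by \citet{Smid12,Smid16}. In the latter paper it is used to forecast the sizes of the jumps of the ask, and the variant with constant intensities is reported to forecast about as well as the more complex ones.

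These forecasts are evaluated by their mean absolute error over all the jumps. This leaves open how they perform on the large ones, which matter most to anyone following the quotes. A long gap may be opened by cancellations inside the book, which leave no trace in L1 data. It may also be left behind by the quotes themselves, in which case it has been seen. Both mechanisms are exponentially unlikely, with the same exponential rate, so the matter is decided by the prefactors.

The present paper determines these prefactors for the unit volume model with constant intensities. The session has a fixed length, it opens with a Poisson book of equilibrium depth, and the size of the jumps tends to infinity. Let $\alpha$ be the average of the two market order intensities divided by the cancellation rate. It is shown that, for $\alpha\le 1$, almost all large jumps come as a surprise. For $\alpha>1$, a share $1-1/\alpha$ of them return the ask exactly to the price it left an instant earlier. The best trade-off between alarms issued and large jumps caught is then computed in closed form, and it is attained by a rule using the last L1 event only.

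The proofs follow the book backwards in time from a large jump. Time reversal is a classical tool for rare events in queues (see \citealp{Shwartz93}). The model here is not reversible, but it becomes so when the market orders are removed, and they can be put back as a weight on the reversed paths. The main work lies in controlling this weight for books with long gaps.

The model and the known conditional distribution are described in Section \ref{sec:model}. The frequency and the origin of large jumps are given in Section \ref{sec:large}, the prediction problem is solved in Section \ref{sec:pred}, and Section \ref{sec:concl} concludes. The Appendix contains the time reversal (Appendix \ref{app:rev}), estimates for books with a wide spread (Appendix \ref{app:wide}) and the proofs of the theorems of Section \ref{sec:large} (Appendix \ref{app:proof}).

\section{Zero Intelligence Model}
\label{sec:model}

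\subsection{Definition}

The state of the market is a book $\Xi_t=(A_t,B_t)$, where $A^p_t$ and $B^p_t$ count the unit sell and buy orders at tick $p\in\Z$. Each side contains infinitely many orders. The lowest sell price $a_t$ (the ask) exceeds the highest buy price $b_t$ (the bid). The volumes at these prices are $q_t$ and $r_t$, and $S_t=a_t-b_t$ is the spread. The book is a Markov process with the following transitions.

\begin{center}
\begin{tabular}{l|c|l}
event & intensity & effect\\
\hline
sell limit order at a tick $p>b_t$ & $\kappa$ & $A^p$ increases by one\\
buy limit order at a tick $p<a_t$ & $\kappa$ & $B^p$ increases by one\\
cancellation of a given order & $\rho$ & the order is removed\\
buy market order & $\theta$ & $A^{a_t}$ decreases by one\\
sell market order & $\vartheta$ & $B^{b_t}$ decreases by one
\end{tabular}
\end{center}

\noindent All four intensities are positive constants. Put
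$$
m=\frac{\kappa}{\rho},\qquad \alpha=\frac{\theta+\vartheta}{2\rho},\qquad w=\Big(1-\frac1\alpha\Big)_+ .
$$
Throughout the paper, the market is observed on a fixed interval $[0,T]$, $0<T<\infty$. The opening values $a_0,b_0,q_0,r_0$ are deterministic, and the ticks behind the opening quotes hold independent $\Po(m)$ numbers of orders.

Cancellations may be realised by giving each order an independent exponential lifetime. Infinitely many opening orders on each side have lifetimes exceeding $T$, while finitely many market orders arrive. The quotes therefore stay in a finite random interval, and the process is well defined.

A change of $(a,b,q,r)$ is called an \emph{L1 event}, and a removal of the last order at a quote is called a \emph{depletion}. The distances between consecutive occupied ticks on the sell side, starting from the ask, are the \emph{gaps} $g_1,g_2,\dots$; those on the buy side are $g_1',g_2',\dots$. The ask is depleted with intensity $(\theta+\rho)\one[q=1]$, and its jump $\Delta a$ then equals $g_1$. Only the ask is treated below; the results for the bid follow by exchanging $\theta$ and $\vartheta$.

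\subsection{Relation to Existing Models}

For $\theta=\vartheta$, this is the model of \citet{Smith03}, and $1/\alpha$ is their granularity parameter $\epsilon$. Its version on a finite grid is the basic model of \citet{Smid16}, whose Poisson initial condition is used here with mean $m$.

The spread and the gaps in this model have been studied by simulations and mean-field approximations \citep{Smith03,Wakatsuki25}. \citet{Toth09} examine, in a related model, the relaxation of the spread after a large jump. Fat tails of price increments in a version of the model are discussed by \citet{Smid08}; with the present opening book, the jumps have exponential tails.

Exact formulas are available for the one-sided book with a fixed bid, where the number of orders in the first $d$ ticks is a birth and death chain \citep{MuniToke15}. Its stationary probability of being zero is of order $d^{\theta/\rho}e^{-md}$. Theorem \ref{th:tails} (i) below is a counterpart of this for two interacting sides. No earlier form of the remaining results of Sections \ref{sec:large} and \ref{sec:pred} is known to the author.

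\subsection{Distribution}

Consider a depletion of the ask at time $t$. By the \emph{L1 information} we mean the history of the quotes, their volumes and the trades before $t$, together with the time and the type of the present event. The new ask is not included. For constant intensities, Theorem 2.2 (ii), (iii) of \citet{Smid16} reads as follows, with $\circ$ denoting convolution.

\begin{proposition}\label{prop:filter}
Given the L1 information, the variables $A^p_{t-}$, $p>a_{t-}$, are independent. If the ask has always been below $p$, then $A^p_{t-}\sim\Po(m)$. Otherwise,
$$
A^p_{t-}\sim \Bi(n,e^{-\rho s})\circ\Po\big(m(1-e^{-\rho s})\big),
$$
where $s$ is the time since the ask last fell below $p$ and $n$ is the number of sell orders at $p$ at that moment.
\end{proposition}

\noindent The result is stated there for a finite grid. It carries over to $\Z$, because an L1 history confined to a finite interval does not involve the ticks outside it.

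The natural forecast of a jump by at least $d$ ticks is
$$
Z=\P[\Delta a_t\ge d\mid\text{L1 information}],
$$
which is positive by the Proposition. Four other quantities attached to a depletion will be needed:
\begin{itemize}
\item $D=\max_{s<t}a_s-a_{t-}$, the distance of the ask from its session high;
\item $\tau$, the time since the previous L1 event;
\item $J$, the fall of the ask at that event ($J=0$ if the ask did not fall);
\item $\nu$, the volume at the ask just before that event.
\end{itemize}
If there is no previous L1 event, put $\tau=t$ and $J=\nu=0$.

\begin{example}\label{ex}
Nothing has been learnt about the ticks above the session high, so always
\begin{equation}\label{eq:zbound}
Z\le e^{-m(d-1-D)}.
\end{equation}
Suppose that the previous event was a fall of the ask, and put $\bar u=1-e^{-\rho\tau}$. The ticks which the ask skipped were empty and have had time $\tau$ to refill. Hence
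\begin{equation}\label{eq:zexact}
Z=\begin{cases}
e^{-m\bar u(d-1)} & \text{if } J\ge d,\\
\bar u^{\nu}\,e^{-m\bar uJ}\,e^{-m(d-1-J)} & \text{if } 1\le J=D<d.
\end{cases}
\end{equation}
In the first case, the forecast is of order one as long as $\tau$ is of order $1/d$.
\end{example}

\section{Large Jumps}
\label{sec:large}

\subsection{Frequency}

Denote by
$$
M_d=\E\int_0^T\one[S_t\ge d]\,\dd t,\qquad N_d=\E\sum_{t\le T}\one[\Delta a_t\ge d]
$$
the expected time spent with a wide spread and the expected number of large jumps. All limits in this Section and the next one are taken as $d\to\infty$, with the intensities, $T$ and the opening state fixed.

\begin{theorem}\label{th:tails}
There are constants $c_1,c_2\in(0,\infty)$, which may depend on the intensities, on $T$ and on the opening state, such that

\noindent (i) $M_d\sim c_1d^{\alpha}e^{-md}$,

\noindent (ii)
$$
N_d\sim \frac{\theta+\rho}{e^m-1}\,e^{-md}\times
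\begin{cases}
c_2 & \text{if } \alpha<1,\\
c_1\log d & \text{if } \alpha=1,\\
c_1\dfrac{\alpha}{\alpha-1}\,d^{\alpha-1} & \text{if } \alpha>1.
\end{cases}
$$
\end{theorem}

\begin{proof} See Appendix \ref{app:proof}. \end{proof}

\noindent Informally, the threshold arises as follows. A sell order placed near the bid in a spread wider than $d$ has a long gap behind it. The gap starts to refill after a time of order $1/d$, so the order is removed in time with a probability of order $1/d$. By (i), this produces about $d^{\alpha-1}e^{-md}$ large jumps. They compete with about $e^{-md}$ jumps over gaps which have formed out of sight.

\subsection{Origin}

Let $\P_d$ be the law of a typical jump by at least $d$ ticks. That is, for a quantity $\Phi_t\geq0$ attached to a depletion at $t$,
$$
\E_d\Phi=\frac1{N_d}\,\E\sum_{t\le T}\one[\Delta a_t\ge d]\,\Phi_t .
$$
This is the distribution obtained by pooling the large jumps of many independent sessions.

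\begin{theorem}\label{th:origin}
(i) If $\alpha\le1$, then $D/d\to0$ in $\P_d$-probability.

\noindent (ii) If $\alpha>1$, then
$$
\P_d[D=J]\to1,\qquad \P_d[J\ge d]\to w,\qquad \P_d[\Delta a=J]\to w .
$$
Further, $\nu$ is tight under $\P_d$, and the law of $(\kappa d\tau,\,J/d)$ converges weakly to
\begin{equation}\label{eq:limit}
w\,\Big(e^{-v}\,\dirac_1(\dd u)+v e^{-vu}u^{\alpha}\,\one[0<u<1]\,\dd u\Big)\,\dd v,\qquad v>0,
\end{equation}
where $v$ is the first coordinate and $\dirac_1$ is the unit mass at one.
\end{theorem}

\begin{proof} See Appendix \ref{app:proof}. \end{proof}

\noindent Thus, for $\alpha\le1$, almost the whole of a large jump lies above all the earlier values of the ask. For $\alpha>1$, almost every large jump immediately follows a large fall. The limit $U$ of $J/d$ satisfies
\begin{equation}\label{eq:U}
\P[U\le u]=\frac{u^{\alpha-1}}{\alpha},\quad 0<u<1,\qquad \P[U=1]=1-\frac1\alpha .
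\end{equation}
Note that the sell market orders, which never hit the ask, enter these formulas in the same way as the buy ones.

\section{Prediction}
\label{sec:pred}

The first consequence of Theorem \ref{th:origin} is the distribution of the forecast which precedes a large jump. For $0<x<1$, put
$$
\pi(x)=\begin{cases}0&\text{if }\alpha\le1,\\ 1-(1-x)^{\alpha-1}/\alpha&\text{if }\alpha>1.\end{cases}
$$

\begin{corollary}\label{cor:z}
(i) Under $\P_d$, the forecast $Z$ converges in law to a variable which is zero with probability $1-w$ and uniform on $(0,1)$ with probability $w$.

\noindent (ii) $\P_d[Z\ge e^{-xmd}]\to\pi(x)$ for each $0<x<1$.
\end{corollary}

\begin{proof}
For $\alpha\le1$, both assertions follow from (\ref{eq:zbound}) and Theorem \ref{th:origin} (i).

Let $\alpha>1$. Then (\ref{eq:zexact}) applies with probability tending to one. Since $\P_d[J\ge d]$ tends to the mass of $\{u=1\}$ in (\ref{eq:limit}), the events $[J\ge d]$ and $[J<d]$ yield the first and the second term of (\ref{eq:limit}), respectively. On the first event, $\kappa d\tau$ is asymptotically unit exponential, so $Z=e^{-\kappa d\tau}+o_P(1)$ is asymptotically uniform. On the second one, $\log Z=-m(d-J)+O_P(\log d)$, and the limit of $J/d$ is smaller than one. This proves (i). It also shows that $-\log Z/(md)$ converges in law to $1-U$, so (ii) follows from (\ref{eq:U}).
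\end{proof}

An \emph{alarm rule} assigns to each depletion of the ask a number $\chi\in[0,1]$, the probability of announcing a large jump. It may be any measurable function of the L1 information, and it may depend on $d$ and on the true parameters. The rule has \emph{budget} $\ell$ if its expected number of alarms during the session is at most $\ell N_d$. The share of the large jumps which it catches is $\E_d\chi$. Denote by $R_d(\ell)$ the supremum of this share over the rules with budget $\ell$. For comparison, an observer of the second best price would achieve $\min(\ell,1)$.

\begin{theorem}\label{th:pred}
(i) For each fixed $\ell>0$,
$$
R_d(\ell)\to\begin{cases}0&\text{if }\alpha\le1,\\ w\,(1-e^{-\ell/w})&\text{if }\alpha>1.\end{cases}
$$
(ii) If $\alpha>1$, the rule
\begin{equation}\label{eq:rule}
\chi=\one\Big[J\ge d,\ \tau\le\frac{\ell}{w\kappa d}\Big]
\end{equation}
has budget $\ell+o(1)$ and attains the limit in (i).

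\noindent (iii) $R_d(e^{xmd})\to\pi(x)$ for each $0<x<1$.
\end{theorem}

\begin{proof}
By conditioning on the L1 information, the expected number of alarms equals $N_d\,\E_d(\chi/Z)$. The budget condition therefore reads $\E_d(\chi/Z)\le\ell$. For any $0<z<1$, we have $\chi\le z\chi/Z+(1-z/Z)_+$, whence
\begin{equation}\label{eq:np}
R_d(\ell)\le z\ell+\E_d(1-z/Z)_+ .
\end{equation}
By Corollary \ref{cor:z} (i), the right-hand side tends to $z\ell+w(1-z+z\log z)$. The upper bound in (i) follows by letting $z\to0$ if $w=0$, and by taking $z=e^{-\ell/w}$ otherwise.

For the rule (\ref{eq:rule}), the ratio $\chi/Z$ is bounded by $e^{\ell/w}$. From (\ref{eq:zexact}) and (\ref{eq:limit}),
$$
\E_d\chi\to w\int_0^{\ell/w}e^{-v}\dd v=w(1-e^{-\ell/w}),\qquad
\E_d(\chi/Z)\to w\int_0^{\ell/w}e^{v}e^{-v}\dd v=\ell .
$$
This is (ii). Multiplying $\chi$ by a factor tending to one makes it meet the budget exactly, which completes (i).

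In (iii), the rule $\one[Z\ge e^{-xmd}]$ has budget $e^{xmd}$ and catches a share tending to $\pi(x)$. Conversely, (\ref{eq:np}) with $z=e^{-x'md}$, $x<x'<1$, gives $\limsup R_d(e^{xmd})\le\pi(x')$, and $\pi$ is continuous.
\end{proof}

\noindent By (iii), for $\alpha\le1$, no rule with an exponentially small expected number of alarms catches a positive limiting share of the large jumps. Some values of the limit in (i) are shown in Table \ref{tab}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{l|cccc}
 & $\alpha\le1$ & $\alpha=2$ & $\alpha=5$ & $\alpha=10$\\
\hline
$\ell=1$ & 0 & 0.43 & 0.57 & 0.60\\
$\ell=3$ & 0 & 0.50 & 0.78 & 0.87\\
$\ell\to\infty$ & 0 & 0.50 & 0.80 & 0.90
\end{tabular}
\caption{The best limiting share of large jumps caught with $\ell$ alarms per large jump.}
\label{tab}
\end{center}
\end{table}

\begin{remark}
Theorems \ref{th:tails} and \ref{th:pred} remain true on a finite grid whose ends are at least $L$ ticks from the opening quotes, provided that $L/d\to\infty$. Indeed, if $n$ buy market orders arrive, the ask cannot pass the $(n+1)$-th lowest opening sell order with lifetime over $T$. Behind the opening ask there are $\Po(me^{-\rho T})$ such orders per tick, and the same holds for the bid. The L1 processes of the two models can thus be coupled to agree outside an event of probability $O(e^{-\varepsilon L})$, for some $\varepsilon>0$. The number of depletions is dominated by a Poisson variable. By the Cauchy--Schwarz inequality, all the expected counts and times involved differ by $O(e^{-\varepsilon L/2})=o(e^{-md})$.
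\end{remark}

\section{Conclusions}
\label{sec:concl}

The predictability of large jumps from L1 data was determined for the unit volume ZI model with constant intensities and a Poisson opening book of equilibrium depth. It was found to set in exactly when the average market order intensity exceeds the cancellation rate of a single order. Above this threshold, the jumps which can be anticipated with a bounded budget are the immediate reversals of a large fall, and the older L1 history adds nothing in the limit. The limiting shares do not depend on the limit order intensity, on the opening quotes or on the length of the session.

No rate of convergence was obtained, and the estimates are not uniform in $T$, so nothing is claimed about the stationary regime. Non-unit volumes and intensities depending on the distance to the quotes are not covered either.

\appendix

\section{Time Reversal}
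\label{app:rev}

In the Appendix, $K$ denotes finite constants which may change from line to line. They may depend on the intensities, on $T$ and on the opening state, but not on $d$ or on the book $C$ under consideration. The opening values of $(S,q,r)$ are written as $x^\circ=(s^\circ,q^\circ,r^\circ)$.

For $z>0$ and integers $x\ge1$, put $\varphi_z(x)=\prod_{j=1}^{x-1}(1+z/j)$. This function is non-decreasing in $x$ and in $z$, and $\varphi_z(x)\sim x^z/\Gamma(1+z)$ as $x\to\infty$. By induction,
\begin{equation}\label{eq:phi}
\sum_{y=1}^{x-1}\varphi_z(y)=\frac{(x-1)\varphi_z(x)}{1+z}.
\end{equation}
Write $\varphi=\varphi_\alpha$, $\alpha_+=\theta/\rho$ and $\alpha_-=\vartheta/\rho$.

Let $\mu$ be the law of a book with $b=0$ and with the following independent components. The spread satisfies $\mu[S\ge s]=e^{-m(s-1)}$, $s\geq1$. The volumes $q$ and $r$ are $\Po(m)$ conditioned to be positive. Each tick behind the quotes is $\Po(m)$. Up to a shift of prices, the opening book has law $\mu$ conditioned on $(S,q,r)=x^\circ$.

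Let $\P^*_C$ be the law of an auxiliary market started from the book $C$. It has no market orders. Cancellations, and arrivals at or behind the quotes, are as in Section \ref{sec:model}. Inside the spread, for $1\le y<S$, a sell order arrives at $b+y$ and a buy order at $a-y$ with intensities
$$
\kappa(1+\alpha_+)\frac{\varphi(y)}{\varphi(S)}\qquad\text{and}\qquad\kappa(1+\alpha_-)\frac{\varphi(y)}{\varphi(S)},
$$
respectively. Either arrival changes the spread to $y$. By (\ref{eq:phi}), the total intensity of in-spread arrivals is $2\kappa(S-1)$, as in the original model.

Define a non-decreasing weight $W_t$ with $W_0=1$ as follows. At a depletion of either quote, it is multiplied by $\varphi(S_t)/\varphi(S_{t-})$. At an arrival raising the volume of the ask (bid) to $k\ge2$, it is multiplied by $1+\alpha_+/k$ (by $1+\alpha_-/k$). It does not change otherwise. Finally, put
$$
\psi=\frac{\one[(S,q,r)=x^\circ]}{\varphi(s^\circ)\,\mu[(S,q,r)=x^\circ]},
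$$
which is a bounded function of the book.

\begin{lemma}\label{lem:rev}
Let $\Phi\ge0$ be a functional of $(\Xi_s)_{s\le t}$ which is invariant under shifts of prices, and let $\Phi^{\leftarrow}$ be its value on the reversed path $(\Xi_{t-s})_{s\le t}$. Then
$$
\E\,\Phi=\int\mu(\dd C)\,\varphi(S(C))\,\E^*_C\big[e^{-(\theta+\vartheta)t}\,W_t\,\psi(\Xi_t)\,\Phi^{\leftarrow}\big].
$$
\end{lemma}

\begin{proof}
Let $\P^0$ denote the model with $\theta=\vartheta=0$. Each of the three steps below may be checked on the paths whose quotes stay in a fixed finite window; the general case follows by monotone convergence. On such paths, the book inside the window is a Markov chain with countably many states. The ticks outside are independent immigration and death processes, which are reversible with respect to $\Po(m)$.

First, market orders only change the intensity of removals at a quote with volume $k$, from $\rho k$ to $\rho(k+\alpha_\pm)$. Hence the density of the law of $(\Xi_s)_{s\le t}$ with respect to $\P^0$ is
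\begin{equation}\label{eq:girs}
e^{-(\theta+\vartheta)t}\prod(1+\alpha_\pm/k).
\end{equation}
The product runs over the removals at the quotes, and $k$ is the volume before the removal.

Second, let $\bar\mu$ be the sum of all the price shifts of $\mu$. A configuration with $n_p$ orders at the ticks $p$ of a window containing both quotes has $\bar\mu$-mass $(1-e^{-m})^{-1}\prod_p e^{-m}m^{n_p}/n_p!$. Under $\P^0$, an arrival at $p$ has intensity $\kappa$, and the opposite transition has intensity $\rho(n_p+1)$. Thus $\bar\mu$ satisfies detailed balance, and the corresponding path measure is invariant under time reversal. It is also invariant under shifts. Splitting according to the value of $b_t-b_0$, we see that a shift invariant functional has the same integral over $[b_0=0]$ as over $[b_t=0]$. Therefore, when $\P^0$ is started from $\mu$, reversal does not change the expectations of such functionals.

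After the reversal, the condition on the opening state becomes a condition on $\Xi_t$. The product in (\ref{eq:girs}) then runs over the arrivals at or inside the quotes, with $k$ being the volume after the arrival. The in-spread arrivals are those with $k=1$.

Third, the density of $\P^*_C$ with respect to $\P^0_C$ is the product of $(1+\alpha_\pm)\varphi(S_s)/\varphi(S_{s-})$ over the in-spread arrivals, because the total intensities agree. The product of $\varphi(S_s)/\varphi(S_{s-})$ over both the in-spread arrivals and the depletions equals $\varphi(S_t)/\varphi(S(C))$. Hence the reversed product in (\ref{eq:girs}), divided by this density, is $W_t\,\varphi(S(C))/\varphi(S_t)$, and the Lemma follows.
\end{proof}

\noindent For $t\le T$, denote
$$
X_t=\int_0^te^{-(\theta+\vartheta)s}\,W_s\,\psi(\Xi_s)\,\dd s,\qquad V_t(C)=\varphi(S(C))\,\E^*_CX_t .
$$
Let $V^{\uparrow}_t(C)$ be defined as $V_t(C)$, with the expectation restricted to the event that the ask exceeds its initial value before time $T$.

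\section{Books with a Wide Spread}
\label{app:wide}

Fix constants $\beta$, $\lambda$ and $\zeta$ such that
$$
(\alpha-1)_+<\beta<\alpha,\qquad \lambda=\tfrac12\min(\beta,1),\qquad 1<\zeta<\frac{1+\beta}{\alpha},
$$
and measure the gaps of a book by
$$
G=\sum_{k\ge1}\lambda^k\big(\varphi_\beta(g_k)+\varphi_\beta(g'_k)\big).
$$
The next Lemma shows that a long gap contributes to $V$ with a smaller power than a wide spread does.

\begin{lemma}\label{lem:lyap}
For any book $C$, with $S=S(C)$ and $G=G(C)$,
$$
\E^*_CW_T^\zeta\le K\Big(1+\frac{G}{\varphi(S)}\Big).
$$
Consequently, $V_t(C)\le K(S^\alpha+G)$ for $t\le T$.
\end{lemma}

\begin{proof}
Put $f(x)=(x-1)\varphi_\beta(x)$ and $F=\sum_k\lambda^k(f(g_k)+f(g_k'))$. For any $0<\varepsilon\le1$ and integers $x,g\ge1$,
\begin{equation}\label{eq:young}
(x-1)\varphi_\beta(g)\le\varepsilon f(g)+K_\varepsilon f(x),
\end{equation}
because either $x-1\le\varepsilon(g-1)$ or $g\le x/\varepsilon$. For $0<\delta\le1$, to be chosen later, put
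$$
H=\varphi(S)-\tfrac12\varphi_\beta(S)+\delta G\ \ge\ \tfrac12\varphi(S)\ \ge\ \tfrac12 .
$$
Write the drift of $W_t^\zeta H(\Xi_t)/\varphi(S_t)$ under $\P^*_C$ as $W_t^\zeta\,\mathcal{A}H(\Xi_t)/\varphi(S_t)$. We show that $\mathcal{A}H\le KH$ by going through the transitions which change $H$ or $W$.

\smallskip\noindent\emph{1. In-spread arrivals.} If $C^{y,\pm}$ are the books with the new spread $y$, the contribution to $\mathcal AH$ is
$$
\kappa\sum_{y=1}^{S-1}\big[(1+\alpha_+)H(C^{y,+})+(1+\alpha_-)H(C^{y,-})\big]-2\kappa(S-1)H(C).
$$
By (\ref{eq:phi}), the term $\varphi(S)$ of $H$ gives zero and the term $-\frac12\varphi_\beta(S)$ gives $-\kappa\frac{\alpha-\beta}{1+\beta}f(S)$. The arrival creates a first gap shorter than $S$ and raises the indices of the other gaps on its side, so $G$ grows by at most $\varphi_\beta(S)$. By (\ref{eq:young}), the term $\delta G$ gives at most
$$
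2\kappa\delta(S-1)\big[\alpha G+(1+\alpha)\varphi_\beta(S)\big]\le\delta\big(\varepsilon F+K_\varepsilon f(S)\big).
$$

\smallskip\noindent\emph{2. Arrivals at empty ticks behind a quote.} For each $1\le y<g_k$, the gap $g_k$ splits into $y$ and $g_k-y$ with intensity $\kappa$. The later gaps get smaller weights, so $G$ changes by at most
$$
\lambda^k\big[\varphi_\beta(y)+\lambda\varphi_\beta(g_k-y)-\varphi_\beta(g_k)\big].
$$
Summing by (\ref{eq:phi}) over $y$, and then over $k$ and both sides, we get a contribution of at most $-\delta\kappa\frac{\beta-\lambda}{1+\beta}F$.

\smallskip\noindent\emph{3. Cancellations emptying a tick behind a quote.} The gaps $g_k$ and $g_{k+1}$ merge with intensity at most $\rho$. This increases $G$ by at most $K\sum_{j\ge k}\lambda^j\varphi_\beta(g_j)$. By (\ref{eq:young}) with $x=j+1$, the contribution is at most
$$
\delta K\sum_j j\lambda^j\big(\varphi_\beta(g_j)+\varphi_\beta(g_j')\big)\le\delta(\varepsilon F+K_\varepsilon).
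$$

\smallskip\noindent\emph{4. Arrivals at the quotes.} They have total intensity $2\kappa$, preserve $H$ and multiply $W$ by at most $1+2\alpha$. They contribute at most $KH$.

\smallskip\noindent\emph{5. Depletions.} The ask is depleted with intensity at most $\rho$. The new spread is $S+g_1$ and the new value of $G$ is at most $G/\lambda$. The contribution is at most
$$
\rho\Big(\frac{\varphi(S+g_1)}{\varphi(S)}\Big)^{\zeta-1}\Big(\varphi(S+g_1)+\frac G\lambda\Big)\le K\big(S^\alpha+g_1^{\alpha\zeta}+g_1^{\alpha(\zeta-1)}G\big).
$$
As $\beta<\alpha$, we have $g_1^{\alpha(\zeta-1)}g^\beta\le g_1^{\alpha\zeta}+g^{\alpha\zeta}$ for any gap $g$. As $\alpha\zeta<1+\beta$, we have $g^{\alpha\zeta}=o(f(g))$ for $g\to\infty$. The bid is treated in the same way, so the depletions contribute at most $\delta\varepsilon F+K_{\varepsilon,\delta}\,\varphi(S)$.

\smallskip
Choose $\varepsilon$ with $3\varepsilon\le\kappa\frac{\beta-\lambda}{1+\beta}$, and then $\delta$ with $\delta K_\varepsilon\le\kappa\frac{\alpha-\beta}{1+\beta}$. The total coefficients of $F$ and of $f(S)$ are then non-positive, so $\mathcal AH\le KH$.

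To avoid infinitely many transitions, take a finite window containing the quotes of $C$. Put one permanent order at each tick outside it, and stop the process when a quote leaves the window. This does not increase $G(C)$, it makes $F$ finite, and the five estimates remain valid. For the resulting Markov chain, $e^{-Kt}W_t^\zeta H(\Xi_t)/\varphi(S_t)$ is a non-negative supermartingale. Hence the expectation of $W_T^\zeta$ over the event that the quotes stay in the window is at most $2e^{KT}H(C)/\varphi(S)$. The first assertion follows by letting the window grow. The second one holds because $X_t\le KW_T\le KW_T^\zeta$.
\end{proof}

\begin{proposition}\label{prop:wide}
There is $c\in(0,\infty)$ with the following property. If $t_i\le T$, $t_i\to T$, $S(C_i)\to\infty$ and $G(C_i)/S(C_i)^\alpha$ is bounded, then
$$
\frac{V_{t_i}(C_i)}{S(C_i)^\alpha}\to c,\qquad\frac{V^\uparrow_{t_i}(C_i)}{S(C_i)^\alpha}\to0 .
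$$
\end{proposition}

\begin{proof}
By Lemma \ref{lem:lyap}, $W_T$ and $X_{t_i}$ are uniformly integrable along any such sequence.

Call a depletion or an arrival at a quote a \emph{disturbance}. Under $\P^*$, disturbances have total intensity at most $2(\kappa+\rho)$. Until the first of them, the spread follows a decreasing chain, which will be called the \emph{cascade}. It leaves a state $x$ with intensity $2\kappa(x-1)$ and moves to $y<x$ with probability
$$
\frac{(1+\alpha)\varphi(y)}{(x-1)\varphi(x)}=\frac{1+\alpha}{y+\alpha}\prod_{z=y+1}^{x-1}\Big(1-\frac{1+\alpha}{z+\alpha}\Big).
$$
So the cascade visits the levels $y$ below its starting point independently, with probabilities $(1+\alpha)/(y+\alpha)$. This is the Feller coupling known from the Ewens sampling formula \citep{Arratia03}. The order producing each step is a sell order with probability $(1+\alpha_+)/(2+2\alpha)$, and it has an exponential lifetime, both independently of the rest.

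Fix a large $n$, and let the initial spread exceed $n^2$. Let $\sigma_n$ be the time at which the cascade enters $\{1,\dots,n\}$. Then
$$
\E\sigma_n\le\frac1{2\kappa n^2}+\sum_{y>n}\frac{1+\alpha}{2\kappa(y+\alpha)(y-1)}\le\frac Kn,
$$
so a disturbance occurs before $\sigma_n$ with probability at most $K/n$. Let $y^*$ be the largest visited level not exceeding $n^2$. Call a path \emph{good} if
\begin{itemize}
\item there is no disturbance before $\sigma_n$, and
\item among the orders producing the levels in $(n,y^*)$, there are a sell order and a buy order with lifetimes over $T$.
\end{itemize}
Since $\sum_{n<y\le n^2}1/(y+\alpha)\to\infty$, the probability of a good path tends to one as $n\to\infty$, uniformly in the initial book.

On a good path, the two long-lived orders lie strictly inside the spread of width $y^*$. There are no market orders under $\P^*$, so these orders confine the quotes during a period of length $T$. In particular, the ask does not exceed its initial value before $T$. Together with the uniform integrability, this proves the assertion about $V^\uparrow$.

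Now take two books with spreads over $n^2$. Use the same visited levels, holding times, sides and lifetimes for both cascades from level $y^*$ downwards. At the moment when a cascade reaches $y^*$, the $y^*-1$ ticks inside its spread are empty. Identify these ticks in the two books by a shift, and drive them by the same random inputs from the respective moments on. If both paths are good, then $W_{\sigma_n}=W'_{\sigma'_n}=1$, and afterwards the quotes lie in the identified ticks. Thus the two processes $(S,q,r,W)$ coincide after $\sigma_n$ and $\sigma_n'$ up to a shift of time, so that, for $t,t'\le T$,
$$
|X_t-X'_{t'}|\le K\big(\sigma_n+\sigma'_n+|t-t'|\big)(W_T+W_T').
$$
As $n$ is arbitrary, uniform integrability gives $\E^*_{C_i}X_{t_i}-\E^*_{C'_i}X_{t'_i}\to0$ for any two sequences satisfying the assumptions. These expectations are bounded, so they all converge to one finite limit.

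It remains to see that the limit is positive. Fix $n$ so large that, with probability at least $1/2$, the path is good, $\sigma_n\le T/4$ and $s^\circ\le S_{\sigma_n}\le n$. On a good path, $q=r=1$ at time $\sigma_n$. From such a state, $x^\circ$ is reached by at most one in-spread arrival followed by $q^\circ+r^\circ-2$ arrivals at the quotes. The intensities of L1 events depend on $(S,q,r)$ only. Hence, with a probability bounded away from zero, $(S,q,r)=x^\circ$ throughout $[T/2,T]$. As $W\ge1$, the limit is positive. Dividing it by $\Gamma(1+\alpha)$ gives $c$.
\end{proof}

\section{Proof of Theorems \ref{th:tails} and \ref{th:origin}}
\label{app:proof}

\subsection*{The spread}

By Lemma \ref{lem:rev}, $M_d=\int\one[S\ge d]\,V_T\,\dd\mu$. Under $\mu$, the variable $G$ is integrable and independent of $S$. Given $S\ge d$, the excess $S-d$ has a fixed geometric law. Proposition \ref{prop:wide}, Lemma \ref{lem:lyap} and dominated convergence yield $M_d\sim c\,d^\alpha e^{-m(d-1)}$. This is Theorem \ref{th:tails} (i), with $c_1=ce^m$.

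\subsection*{Decomposition at the previous L1 event}

Let $\mu_d$ be $\mu$ conditioned on $[q=1,\,g_1\ge d]$, an event of probability $\frac{m}{e^m-1}e^{-m(d-1)}$. Large jumps have intensity $(\theta+\rho)\one[q=1,\,g_1\ge d]$. Hence, for any shift invariant functional $\Phi_t\ge0$ of the book before the jump, Lemma \ref{lem:rev} gives
\begin{equation}\label{eq:camp}
N_d\,\E_d\Phi=\frac{(\theta+\rho)m}{e^m-1}\,e^{-m(d-1)}\,I_d(\Phi),
\end{equation}
where
$$
I_d(\Phi)=\int\mu_d(\dd C)\,\varphi(S(C))\,\E^*_C\int_0^Te^{-(\theta+\vartheta)t}\,W_t\,\psi(\Xi_t)\,\Phi_t^\leftarrow\,\dd t .
$$
In particular, $\E_d\Phi=I_d(\Phi)/I_d(1)$.

From now on, $\E$ and $\P$ refer to the auxiliary market started from $\mu_d$, and $a,b,S,r$ are its initial values. Given these values, the time $\sigma$ of its first L1 event is exponential with rate $\gamma=2\kappa S+\rho(1+r)$. Until then, the ticks behind the quotes follow immigration and death processes independent of $\sigma$, $S$ and $r$. In these processes, at time $s$, the ticks $a+1,\dots,a+d-1$ are $\Po(m(1-e^{-\rho s}))$ and all the others are $\Po(m)$, independently. Let $Y_s$ be the corresponding first gap on the sell side. Then
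\begin{equation}\label{eq:Y}
\P[Y_s\ge y]=\exp\{-m(1-e^{-\rho s})(y-1)\},\qquad 1\le y\le d,
\end{equation}
and, given $Y_s\ge d$, the excess $Y_s-d$ has a fixed geometric law.

Put $L_s=\min(d,1/s)$ for $0<s\le T$. Any gap at time $s$ is stochastically dominated by a geometric variable with mean at most $K/s$, and also by $d$ plus a fixed geometric variable. Therefore, for each $j>0$,
\begin{equation}\label{eq:mom}
\E g_k^j\le K_jL_s^j,\qquad \E (g'_k)^j\le K_j,\qquad k\ge1 .
\end{equation}
Split $I_d(1)$ at $\sigma$ and use the Markov property:
\begin{equation}\label{eq:split}
I_d(1)=I^0+\int_0^T\big(i_d(s)+j_d(s)\big)\,\dd s .
\end{equation}
The term $I^0$ comes from the times $t<\sigma$. It is finite and does not depend on $d$.

The term $i_d(s)$ comes from a depletion of the ask at $\sigma=s$. Let $C_s$ be the resulting book; its spread is $S+Y_s$. The jump of $W$ turns $\varphi(S)$ into $\varphi(S+Y_s)$, so, by Lemma \ref{lem:lyap} and (\ref{eq:mom}),
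\begin{equation}\label{eq:i}
i_d(s)=\rho\,\E\big[e^{-(\gamma+\theta+\vartheta)s}\,V_{T-s}(C_s)\big]\le KL_s^\alpha .
\end{equation}
In the original direction of time, this is the case in which the previous L1 event was a fall of the ask. Here $\tau=s$, $J=Y_s$, $\Delta a=Y_0$, and $\nu$ is the volume at the ask of $C_s$.

The term $j_d(s)$ collects the other L1 events at $\sigma=s$. Each of them contributes as in (\ref{eq:i}), with its own resulting book and with another coefficient in place of $\rho$. The coefficient is $\kappa(1+\alpha_\pm/k)$ for an arrival at or inside the quotes which produces volume $k$, and $\rho r$ for a cancellation at the bid. These coefficients sum to at most $(1+2\alpha)\gamma$. After any of these events, the spread is at most $S+g_1'$, and the new value of $G$ is at most $G/\lambda+\varphi_\beta(S)$. Thus, by Lemma \ref{lem:lyap} and (\ref{eq:mom}),
\begin{equation}\label{eq:j}
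j_d(s)\le KL_s^\beta .
\end{equation}

\subsection*{The case $\alpha<1$}

The integrand in (\ref{eq:split}) is bounded by the integrable function $Ks^{-\alpha}$. Fix $s>0$ and consider the window $[b-n,a+n]$. For $d>n$, the paths whose quotes stay in the window contribute to the integrand by an amount which does not depend on $d$.

At time $s$, each tick behind the initial quotes holds a Poisson number of orders with mean at least $m(1-e^{-\rho s})$. The quotes cannot leave the window if one such order on each side of it outlives $T$. So the probability of leaving tends to zero as $n\to\infty$, uniformly in $d$. By H\"older's inequality, Lemma \ref{lem:lyap} and (\ref{eq:mom}), the same is true for the contribution of the paths which leave.

By dominated convergence, $I_d(1)$ has a finite limit, and $\sup_dI_d(\one[D>n])\to0$ as $n\to\infty$. The limit of $I_d(1)$ is positive. Indeed, with a probability not depending on $d$, the auxiliary market starts with $(S,q,r)=(s^\circ,1,r^\circ)$, reaches $x^\circ$ before $T/2$ by arrivals at the ask, and stays there until $T$. By (\ref{eq:camp}), Theorem \ref{th:tails} (ii) follows. Moreover, $D$ is tight under $\P_d$, which gives Theorem \ref{th:origin} (i) for $\alpha<1$.

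\subsection*{The case $\alpha\ge1$}

Put $\Lambda_d=\int_0^TL_s^\alpha\,\dd s$. It is of order $\log d$ if $\alpha=1$ and of order $d^{\alpha-1}$ if $\alpha>1$. By (\ref{eq:j}), the terms $I^0$ and $j_d$ contribute $o(\Lambda_d)$ to (\ref{eq:split}).

Let $s\to0$ and $d\to\infty$ in any way. By (\ref{eq:Y}), $\P[Y_s\le\varepsilon L_s]\le\kappa\varepsilon$ for $\varepsilon<1$. Together with (\ref{eq:mom}), this shows that the spread of $C_s$ is of exact order $L_s$ in probability, while $G(C_s)=O_P(L_s^\beta)$. So Proposition \ref{prop:wide} applies in probability. Moreover, $V_{T-s}(C_s)/L_s^\alpha$ has a bounded second moment by Lemma \ref{lem:lyap} and (\ref{eq:mom}). It follows that
$$
\E\big|e^{-(\gamma+\theta+\vartheta)s}\,V_{T-s}(C_s)-c\,Y_s^\alpha\big|=o(L_s^\alpha),\qquad \E V^\uparrow_{T-s}(C_s)=o(L_s^\alpha).
$$
Any fixed interval $[\varepsilon,T]$ contributes $O(1)=o(\Lambda_d)$ to the integrals of these quantities. Hence, uniformly over functions $\Phi$ of $(\tau,J,\Delta a,\nu)$ with values in $[0,1]$,
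\begin{equation}\label{eq:main}
I_d(\Phi)=\rho c\int_0^T\E\big[Y_s^\alpha\,\Phi\big(s,Y_s,Y_0,q(C_s)\big)\big]\,\dd s+o(\Lambda_d).
\end{equation}
On the paths counted by $i_d$, we have $D=J$ unless the auxiliary ask later exceeds the ask of $C_s$. The estimate of $V^\uparrow$ therefore gives
\begin{equation}\label{eq:DJ}
I_d(\one[D\ne J])=o(\Lambda_d).
\end{equation}

Let $\alpha=1$. By (\ref{eq:Y}), $\kappa s\,\E Y_s\to1$ as $s\to0$ and $sd\to\infty$. For fixed $n$, the intervals $(0,n/d)$ and $(1/n,T)$ contribute $O(1)$ to $\int_0^T\E Y_s\,\dd s$. So this integral is asymptotic to $\kappa^{-1}\log d$, and $I_d(1)\sim(c/m)\log d$. By (\ref{eq:camp}), this is Theorem \ref{th:tails} (ii). Further, for any $\varepsilon>0$,
$$
\int_0^T\E\big[Y_s\one[Y_s>\varepsilon d]\big]\,\dd s\le\frac K{\varepsilon d}\int_0^TL_s^2\,\dd s\le\frac K\varepsilon=o(\log d).
$$
With (\ref{eq:main}) and (\ref{eq:DJ}), this completes Theorem \ref{th:origin} (i).

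Finally, let $\alpha>1$ and substitute $s=v/(\kappa d)$. For fixed $v$, (\ref{eq:Y}) shows that $\P[Y_s\ge d]\to e^{-v}$ and that the law of $Y_s/d$ converges, with all its moments, to
$$
e^{-v}\,\dirac_1(\dd u)+ve^{-vu}\,\one[0<u<1]\,\dd u .
$$
By (\ref{eq:mom}), $\E(Y_s/d)^\alpha\le K\min(1,v^{-\alpha})$, which is integrable. Dominated convergence gives
$$
\kappa d^{1-\alpha}\int_0^T\E Y_s^\alpha\,\dd s\to\int_0^\infty\Big(e^{-v}+\int_0^1ve^{-vu}u^\alpha\,\dd u\Big)\dd v=1+\frac1{\alpha-1}=\frac1w .
$$
Hence $I_d(1)\sim c\,d^{\alpha-1}/(mw)$, which, by (\ref{eq:camp}), completes Theorem \ref{th:tails}.

The same computation, with a bounded continuous function of $(\kappa d\tau,J/d)$ inserted in (\ref{eq:main}), gives the limit (\ref{eq:limit}). With $\Phi=\one[J\ge d]$, it gives $\P_d[J\ge d]\to w$. On $[Y_s\ge d]$, both $Y_s$ and $Y_0$ locate the first occupied tick from $a+d$ on, at times $s$ and $0$, respectively. The probability that this tick changes tends to zero with $s$, uniformly in $d$. Since $\Delta a=J$ implies $J\ge d$, we get $\P_d[\Delta a=J]\to w$. Given $Y_s$, the volume $q(C_s)$ is a Poisson variable with mean at most $m$, conditioned to be positive, so $\nu$ is tight by (\ref{eq:main}). Lastly, $\P_d[D=J]\to1$ by (\ref{eq:DJ}). This proves Theorem \ref{th:origin} (ii). \qed

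\end{document}
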